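# Implicit Screening by Greedy Coordinate Descent: Size of the Working Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy coordinate descent, started at zero on a problem with a sparse solution, is observed to select few coordinates outside the support. We determine the worst-case exponent of this implicit screening. Consider a smooth, strongly convex loss with an $\ell_1$ penalty or non-negativity constraints. Let $s$ be the sparsity of the solution, $\kappa$ the coordinatewise condition number, and $R$ the ratio of the initial optimality violation to the complementarity margin. In any dimension, the method selects $O(\kappa s(R^{5/3}+\log(2\kappa s)))$ distinct coordinates over its entire run. The exponent $5/3$ is optimal: every smaller exponent fails on a family of instances with fixed sparsity and fixed condition number. Discounting new coordinates by a constant factor, the remedy proposed in the literature, leaves the exponent above one. Screening also fails for the Lasso itself, where more than half of the coordinates can be selected although the solution has one non-zero entry and the condition number is bounded. A discount that decreases with the size of the working set makes the dependence on $R$ logarithmic.

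## 1 Introduction

This paper concerns greedy coordinate descent (GCD), which repeatedly updates the coordinate that most violates the optimality conditions. The method has long been used for sparse estimation (Shevade and Keerthi, 2003; Li and Osher, 2009; Tseng and Yun, 2009). Its cost depends heavily on its *working set*, the set of coordinates that it ever selects. For the Lasso, a coordinate selected for the first time requires a new column of the Gram matrix. For a kernel machine, it requires a new row of the kernel matrix. Later selections of the same coordinate reuse this computation.

In experiments, GCD started at zero tends to select coordinates that are non-zero at the solution. Fang, Fan, Sun and Friedlander (2020) call this an implicit screening ability, and they study it for smooth, strongly convex losses with an $\ell_1$ penalty or non-negativity constraints. They also propose to strengthen it by discounting the scores of new coordinates. Two questions remain open after their analysis. How large can the working set be in terms of the sparsity, the conditioning and the complementarity margin? And does the discount keep it within logarithmic factors of the sparsity on well-conditioned problems?

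We show that the working set grows polynomially in the inverse margin, with worst-case exponent exactly $5/3$ (Theorems 1 and 2). The upper bound is free of the dimension, and it gives a dimension-free linear rate after a burn-in. It extends to losses that are curved only on the nearly active coordinates, such as the high-dimensional Lasso. The lower bound holds with fixed sparsity and fixed condition number. It also answers the second question in the negative, for every constant discount.

We then give a separate lower bound for the Lasso with a one-sparse solution (Theorem 3). Finally, we show that a decreasing discount does achieve a logarithmic bound (Theorem 4).

Nutini et al. (2015) and Karimireddy et al. (2019) prove linear rates for GCD that are governed by $\mu_1/L$. Here $\mu_1$ is the modulus of strong convexity in the $\ell_1$ norm and $L$ is the coordinatewise smoothness constant. Averaging over sign vectors shows that $\mu_1\le L/p$ in dimension $p$, so these rates say little about the first $p$ steps. The finite identification bounds of Nutini, Laradji and Schmidt (2022) rest on such rates.

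Fang et al. (2020) bound the working set through the $\ell_1$ distance of the later iterates from the solution. Their dimension-free estimate of the objective gap is too slow to make that distance decay. A dimension-free bound can be extracted from the sublinear rate of Karimireddy et al. (2019), by using Lemma 3 below to control the initial sublevel set. It has order $(\kappa s)^2R^4$ for $R\ge1$. We know of no earlier lower bound that grows polynomially in $R$ with $s$ and $\kappa$ fixed. Explicit screening, working-set and pathwise methods modify the algorithm to obtain sparsity (Fercoq et al., 2015; Massias et al., 2017; Zhao et al., 2018; Yuan et al., 2023).

Our upper bound adapts a potential argument of DeVore and Temlyakov (1996), in the form used for AdaBoost by Mukherjee, Rudin and Schapire (2013). Most of the work lies in the lower bounds. Slow trajectories are known for matching pursuit over general dictionaries (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). A fixed condition number adds a difficulty: the iterates must approach the sparse solution, so the trajectory has to remove its old false coordinates while it acquires new ones.

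Section 2 defines the algorithms and Section 3 gives the approximation bounds. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\nabla_j$ for a partial derivative, and $h_S$ for the vector that agrees with $h$ on $S$ and vanishes elsewhere. The Bregman divergence of $f$ is $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. Logarithms are natural, and $\log_+t=\max(\log t,0)$.

## 2 Greedy Coordinate Descent for Sparse Composite Problems

We minimize
$$F(x)=f(x)+\sum_{j=1}^p\psi(x_j),\qquad x\in\mathbb R^p,$$
where $\psi$ is either $\lambda|\cdot|$ with $\lambda>0$ or the convex indicator of $[0,\infty)$. Let $\zeta_j(x)$ be the element of $\nabla_jf(x)+\partial\psi(x_j)$ with least absolute value. The *score* of coordinate $j$ is $Q_j(x)=|\zeta_j(x)|$.

### 2.1 The Gauss–Southwell rule

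The algorithm uses coordinatewise smoothness constants $L_j>0$.

**Algorithm 1 (GCD).** Set $x^0=0$ and $W_0=\emptyset$. For $m=0,1,\dots$:

1. If all scores vanish, stop.
2. Select an index $j$ that maximizes $Q_j(x^m)$.
3. Replace $x_j^m$ by $x_j^m-\zeta_j(x^m)/L_j$. If this reverses the sign of a non-zero entry, replace it by $0$ instead. Call the result $x^{m+1}$.
4. Set $W_{m+1}=W_m\cup\{j\}$.

This is the GS-s rule with the truncated proximal step of Karimireddy et al. (2019). A step is *full* if it is not truncated. The working set is $W=\bigcup_mW_m$. Ties may be broken arbitrarily in all our results. If the algorithm stops, we keep its iterates constant afterwards.

### 2.2 Discounted rules

**Algorithm 2 (Discounted GCD).** Given $\Delta_m\in(0,1]$, replace step 2 by:

2′. Give priority $Q_j(x^m)$ to each $j\in W_m$ and priority $\Delta_mQ_j(x^m)$ to each $j\notin W_m$. Select an index of highest priority.

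A constant discount $\Delta_m=\Delta$ gives the $\Delta$-GS-s rule of Fang et al. (2020), up to a reparametrization. The case $\Delta=1$ is Algorithm 1.

## 3 Approximation Results for the Greedy Rule

### 3.1 Assumptions

**A.1 (Smoothness).** The function $f$ is convex and differentiable, and $\nabla_jf$ is $L_j$-Lipschitz along coordinate $j$, with $L_j\le L$. The function $F$ has a minimizer $x^*$, and $0$ is not a minimizer.

The *margin* of coordinate $j$ is $\delta_j=\lambda-|\nabla_jf(x^*)|$ for the $\ell_1$ penalty, and $\delta_j=\nabla_jf(x^*)$ for the constraint. A positive margin forces $x_j^*=0$. For any $\tau>0$, set
$$S=\{j:\delta_j<\tau\},\qquad s=|S|,\qquad q_0=\max_jQ_j(0),\qquad R=q_0/\tau .$$
Under strict complementarity, one can take $\tau$ to be the least margin outside the support. Then $S$ is the support of $x^*$.

We use one of two curvature conditions, and write $\kappa=L/\mu$ in both cases.

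**A.2 (Curvature on $S$).** $D_f(x^*+h,x^*)\ge\frac\mu2\|h\|^2$ for all $h$ supported on $S$, where $\mu>0$.

**A.3 (Strong convexity).** $D_f(x,z)\ge\frac\mu2\|x-z\|^2$ for all $x,z$, where $\mu>0$.

### 3.2 Approximation bounds

Write $a_m=F(x^m)-F(x^*)$ and $d_m=\|x^{m+1}-x^m\|_1$. Let $q_m$ be the undiscounted score of the coordinate selected at step $m$. For $m=0$ this agrees with the definition above.

**Lemma 1.** *Under A.1 and for any discounts, $a_m-a_{m+1}\ge q_md_m/2$. A full step lowers $F$ by at least $q_m^2/(2L)$. Every step that enlarges the working set is full, and at least half of the first $m$ steps are full.*

The count of full steps is due to Karimireddy et al. (2019). The next lemma limits the number of steps with a large score.

**Lemma 2.** *Assume A.1 and a constant discount $\Delta$. Put $H=a_0^2\|x^*\|_1/\Delta$. Then $a_m\le(LH^2/m)^{1/5}$ for $m\ge1$. For every $\sigma>0$, the number of full steps with $q_m\ge\sigma$ is at most $\frac{12}5LH^{1/3}\sigma^{-5/3}$.*

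Steps with a small score are handled by an error bound.

**Lemma 3.** *Assume A.1. Put $\theta=1$ under A.3, and $\theta=1+\sqrt{2\kappa s}$ under A.2. If $a=F(x)-F(x^*)<\infty$, then*
$$\|x-x^*\|_1\le\theta a/\tau+2\sqrt{sa/\mu}.$$
*If some $j\notin S$ has $x_j=0$ and $Q_j(x)>0$, then $a>\tau^2/(2L)$.*

The second assertion is the inequality behind gap-based safe screening (Fercoq et al., 2015).

## 4 Main Results

### 4.1 A dimension-free bound on the working set

**Theorem 1.** *Assume A.1 and a constant discount $\Delta\in(0,1]$. Put*
$$\Gamma=\kappa s\ \text{ under A.3},\qquad \Gamma=(1+\sqrt{2\kappa s})^{5/3}\,L\|x^*\|_1/q_0\ \text{ under A.2}.$$
*Then*
$$|W|\le\Delta^{-2}\bigl(8\,\Gamma R^{5/3}+33\,\kappa s\log(8\kappa s)\bigr).$$
*Moreover, for $0<\epsilon<1$, we have $a_m\le\epsilon a_0$ whenever*
$$m\ge\Delta^{-2}\bigl(16\,\Gamma R^{5/3}+64\,\kappa s\log(1/\epsilon)\bigr).$$

**Comment 4.1.** The algorithm does not use $\tau$, so both bounds may be minimized over the admissible values of $\tau$. Strict complementarity is not required.

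### 4.2 Optimality of the exponent

Define $\gamma(\Delta)=(1+4\Delta)/(1+2\Delta)$, so that $\gamma(1)=5/3$.

**Theorem 2.** *Let $\Delta\in(0,1]$ and $0<\gamma<\gamma(\Delta)$. There are positive constants $\mu,M,s_0,R_0,c_0$, depending only on $\Delta$ and $\gamma$, with the following property. For every integer $s\ge s_0$, every $R\ge R_0$ and either choice of $\psi$, there is an instance such that:*

1. *The loss is $\mu$-strongly convex, its gradient is $M$-Lipschitz, and A.1 holds with all $L_j=1$.*
2. *The solution has $s$ non-zero entries, and every other coordinate has margin $\tau=q_0/R$.*
3. *The dimension satisfies $p\ge sR^\gamma$, and GCD with discount $\Delta$ selects all $p$ coordinates.*
4. *At some step $m\ge p$, we have $a_m\ge c_0a_0(s/m)^{2/\gamma-1}$.*

*For the $\ell_1$ penalty, $\lambda$ can be any prescribed number with $\lambda\ge\tau$.*

Thus no bound of the form $|W|\le C(s,\kappa)R^\gamma$ with $\gamma<5/3$ holds for Algorithm 1, whatever the function $C$. By part 4, the exponent $1/5$ in Lemma 2 is optimal in the same sense.

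**Comment 4.2.** The choice $\lambda=\tau$ gives $\nabla_jf(x^*)=0$ outside the support. The lower bound therefore holds even when all inactive coordinates have the largest possible margin.

**Comment 4.3.** Every constant discount leaves an exponent greater than one. Table 1 gives some values.

*Table 1: Lower bound on the exponent for a constant discount.*

| $\Delta$ | $1$ | $1/2$ | $1/4$ | $1/10$ |
|---|---|---|---|---|
| $\gamma(\Delta)$ | $5/3$ | $3/2$ | $4/3$ | $7/6$ |

### 4.3 The Lasso

The losses in Theorem 2 are not quadratic. Polynomial growth nevertheless occurs for least squares.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a sequence of Lasso problems $\frac12\|Xx-b\|^2+\lambda\|x\|_1$ with the following properties. The condition numbers of $X^\top X$ are bounded. Each solution has one non-zero entry, and all other margins are positive. With $\tau$ the least of these margins, $R\to\infty$. Algorithm 1 with $L_j=\|X_j\|^2$ satisfies*
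$$|W|>p/2\ge R^\gamma .$$

**Comment 4.4.** Every step in these examples is an exact coordinate minimization. The column norms are unequal, though their ratios are bounded.

### 4.4 A decreasing discount

**Theorem 4.** *Assume A.1 and A.3, and let $s_*\le s$ be the number of non-zero entries of $x^*$. Fix $k\ge1$ and run Algorithm 2 with $\Delta_m^2=k/(k+|W_m|)$. Then*
$$|W|\le s+1+\kappa(k+s_*)\log_+(\kappa s_*R^2).$$
*For $0<\epsilon\le1/2$, it reaches $a_m\le\epsilon a_0$ within $O\bigl(\kappa^2k^{-1}(k+s_*)^2\log^2(1/\epsilon)\bigr)$ steps, whatever the margins.*

**Comment 4.5.** The choice $k=1$ needs no knowledge of $s_*$, $\mu$ or $\tau$. The proof separates revisiting steps from first visits, and bounds the gap on the union of the support and the selected set. Luo, Spindler and Kueck (2016) use both devices for $L_2$-boosting. Related ways of exploiting the selected coordinates first are fully corrective selection (Shalev-Shwartz et al., 2010) and the restricted boosting algorithm in later versions of Luo et al.

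## 5 Applications

### 5.1 The high-dimensional Lasso

Let $f(x)=\|Xx-b\|^2/(2n)$, where $X$ is $n\times p$ and $p$ may greatly exceed $n$. If $X_S$ has full column rank, A.2 holds with $\mu=\lambda_{\min}(X_S^\top X_S/n)$. Theorem 1 then applies with no condition on the correlations of the other columns. With cached Gram columns, $m$ steps cost $O(np|W|+pm)$ operations. The theorem bounds both $|W|$ and $m$ without reference to $p$.

### 5.2 Kernel support vector machines

Consider the squared hinge loss with cost $C$, no intercept, labels $y_i\in\{\pm1\}$ and a kernel matrix with $K_{ii}\le1$. The dual minimizes
$$\tfrac12\sum_{i,j}y_iy_jK_{ij}x_ix_j+\frac{\|x\|^2}{4C}-\sum_ix_i\qquad\text{over }x\ge0 .$$
Here $q_0=1$, and A.3 holds with $\kappa=1+2C$. The set $S$ consists of the examples whose functional margin under the optimal classifier is below $1+\tau$. Algorithm 1 therefore computes at most
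$$\kappa s\bigl(8\tau^{-5/3}+33\log(8\kappa s)\bigr)$$
kernel rows, however many other examples there are and however long it runs.

## 6 Conclusion

For smooth, strongly convex losses, the worst-case exponent of the working set of GCD in the inverse margin is $5/3$. A constant discount leaves polynomial growth, and a decreasing discount makes the growth logarithmic.

We have not determined three finer exponents. For quadratic losses the exponent lies in $[1,5/3]$. For a discount $\Delta<1$ it lies in $[\gamma(\Delta),5/3]$. The exponent at a prescribed condition number is also open, since the constants of Theorem 2 depend on $\gamma$.

## Appendix A. A Trajectory with Prescribed Gradients

We construct triples $P=(y,g,\varphi)$, each consisting of a point, a gradient and a function value. The vector $y$ will be the error of the iterate. In each stage, a new block of coordinates is raised and the oldest blocks are lowered.

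### A.1 Construction

Fix $\Delta\in(0,1]$, $\gamma\in(1,2)$ and $c\in(1/2,1)$ such that
$$1-\frac c2<\chi:=\frac{\Delta(2-\gamma)}{\gamma-1}<1,\qquad 1-c<\Delta. \tag{1}$$
Let $\ell\ge3$ and $N\ge1$ be integers, and let $w\ge\ell$ be real. Define $\rho\in(0,1)$ by $1-\rho=\Delta\rho^{\ell+1/2}$, and put $\varepsilon=1-\rho$. As $\ell\to\infty$, we have $\varepsilon\to0$ and $\rho^\ell=O(\varepsilon)$. All asymptotic notation in this appendix refers to this limit, and is uniform in $w$, $N$ and the stage. We take $\ell$ so large that $\rho\ge1/2$ and $1-c<\Delta\rho^2$.

For integers $r$, set
$$t_r=\rho^r,\qquad u_r=\Delta\rho^{1/2}t_r,\qquad E_r=w\rho^{(2-\gamma)r},\qquad Z_r=\frac{E_r}{(2-\gamma)\varepsilon}.$$
Then
$$u_r=t_{r-\ell}-t_{r-\ell+1},\qquad (1-c)t_{r-1}<\Delta t_{r+1}<u_r<\Delta t_r. \tag{2}$$
Partition the coordinates into blocks $B_0,\dots,B_N$ of sizes
$$n_0=\Bigl\lceil\frac{w}{1-\rho^{\gamma-1}}\Bigr\rceil,\qquad n_r=\lceil w\rho^{-\gamma r}\rceil\quad(r\ge1).$$
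Let $O_r=\bigcup_{0\le k\le r-\ell}B_k$, which is empty for $r<\ell$. Summing geometric series gives
$$\Delta t_r\sum_{k=0}^rn_kt_k=(\chi+o(1))Z_r,\qquad \sum_{k=r}^\infty E_k=(1+o(1))Z_r. \tag{3}$$
Also $E_r\le n_rt_r^2=(1+o(1))E_r$ for $r\ge1$. For $r\ge\ell$, (3) gives $|O_r|t_{r-\ell}^2=O(Z_{r-\ell})$. Hence
$$|O_r|=O(n_r\rho^{\gamma\ell}/\varepsilon)=O(n_r\varepsilon^{\gamma-1})=o(n_r). \tag{4}$$

All vectors below are constant on blocks. Norms and inner products are those of $\mathbb R^p$. There is an opening phase, followed by stages $r=1,\dots,N$. Stage $r$ consists of a raising phase and then a lowering phase. Each phase starts where the previous one ends.

**Opening phase.** Put $T=u_1/(1-c)$. On $B_0$, let $y=1+v$ and $g=u_1+cv$, where $v$ runs from $T$ down to $0$. On $B_k$ with $k\ge1$, let $y=0$ and $g=-t_k$.

**Raising phase $r$.** The pair $(y,g)$ moves along a line segment. The value of $y$ on $B_r$ rises from $0$ to $t_r$, and its other entries are fixed. At the end of the segment,
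$$g=\begin{cases}u_r&\text{on }O_r,\\ u_{r+1}&\text{on }B_k,\ r-\ell<k<r,\\ -(1-c)t_r&\text{on }B_r,\\ -t_k&\text{on }B_k,\ k>r.\end{cases}$$

**Lowering phase $r$.** If $(\bar y,\bar g)$ is its starting pair, this phase consists of all pairs $(\bar y-v,\bar g-cv)$ with $v$ supported on $O_r$ and $0\le v\le u_r$. It ends at $v=u_r\mathbf 1_{O_r}$. By (2), it lowers $y$ on $O_r$ from $t_{r-\ell}$ to $t_{r-\ell+1}$.

Within each phase, a displacement $z=y'-y$ satisfies $g'-g=cz$ on the moving coordinates. We can therefore define the values consistently by
$$\varphi'-\varphi=\langle g,z\rangle+\tfrac c2\|z\|^2=\langle g',z\rangle-\tfrac c2\|z\|^2, \tag{5}$$
with $\varphi=E_N$ at the end of stage $N$. Finally, we add the triple $P^*=(0,g^*,0)$, where $g^*=0$ on $B_0$ and $g^*=\tau$ elsewhere.

The definitions and (2) give the following facts throughout stage $r$.

* **(F1)** We have $|g|\le u_r$ on $B_k$ for $k<r$, $-t_r\le g\le0$ on $B_r$, and $g=-t_k$ on $B_k$ for $k>r$.
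* **(F2)** We have $g\ge0$ on $B_k$ for $k\le r-2$. If $r-\ell<k\le\max(r-2,0)$, then $g\ge u_{r+1}$ and $y=t_k$ on $B_k$.
* **(F3)** We have $\min(t_k,t_{r-\ell+1})\le y\le\min(t_k,t_{r-\ell})$ on $B_k$ for $k<r$. Also $0\le y\le t_r$ on $B_r$, and $y=0$ on later blocks.

### A.2 The interpolation inequalities

Write $D(P,P')=\varphi-\varphi'-\langle g',y-y'\rangle$.

**Lemma 4.** *For every sufficiently large $\ell$ there is $C_0\ge2$, independent of $w$ and $N$, such that if $0<\tau\le t_N/C_0$, all pairs of triples satisfy*
$$\|y-y'\|^2+\|g-g'\|^2\le C_0\,D(P,P'). \tag{6}$$

*Proof.* Below, $C$ denotes constants that depend only on $\Delta,\gamma,c,\ell$. By (F1), (F3) and (3), every triple in stage $r$ satisfies
$$\|y\|^2+\|g\|^2\le CE_r. \tag{7}$$
If $\tau\le t_N$, then also $\|g^*\|^2\le CE_N\le CE_r$.

*Step 1: comparison with $P^*$.* Let $P$ be in stage $r$. Stage $k$ lowers the value by $(1-c/2)(n_kt_k^2+|O_k|u_k^2)$. By (3) and (4),
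$$E_r/4\le\varphi\le(1-c/2+o(1))Z_r .$$
The lower bound comes from stage $r+1$, or from the terminal value when $r=N$.

Consider $\langle g,y\rangle$. By (3) and $\rho^{(\gamma-1)\ell}=o(1)$, the blocks in the second part of (F2) contribute at least $(\chi-o(1))Z_r$. Negative contributions can come only from $B_r$ and, if $r\ge2$, from $B_{r-1}$. They are $O(E_r)=o(Z_r)$. So (1) gives, for large $\ell$,
$$D(P^*,P)=\langle g,y\rangle-\varphi\ge E_r. \tag{8}$$
In the other direction,
$$D(P,P^*)\ge E_r/4-\tau\|y\|_1\ge E_r/4-C(\tau/t_r)E_r\ge E_r/8$$
once $C_0$ is large. With (7), this proves (6) for $P$ and $P^*$ in both orders.

*Step 2: decomposition along the trajectory.* Two triples in the same lowering phase, or both in the opening phase, satisfy $g-g'=c(y-y')$ and $D=\frac c2\|y-y'\|^2$. So (6) holds for them.

For the other pairs within the stages, let $P$ be in stage $r$, and let $P'$ come later, in stage $i\ge r$. Join them by one straight piece in each phase. For a piece, let $z$ be its displacement, and let $g^-$ and $g^+$ be its initial and final gradients. Put $\Sigma=\sum\|z\|^2$, with the sum over the pieces. By (5),
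$$D(P',P)=\tfrac c2\Sigma+\sum\langle g^--g,z\rangle,\qquad D(P,P')=\tfrac c2\Sigma+\sum\langle g'-g^+,z\rangle. \tag{9}$$
We also have
$$\|y-y'\|^2+\|g-g'\|^2\le C\Sigma. \tag{10}$$
To see this, suppose first that the path contains all of raising phase $r+1$. Then $\Sigma\ge E_{r+1}$, and (7) applies. Otherwise there are at most three pieces, and each satisfies $\|g^+-g^-\|\le C\|z\|$. This is immediate for a lowering piece. For a raising piece it follows from linearity and (7).

*Step 3: the second sum in (9).* A piece that ends at $P'$ contributes zero. Any other raising piece, in stage $k$, has $g^+=-(1-c)t_k$ on $B_k$. The gradient on $B_k$ never falls below this value afterwards, so the contribution is non-negative.

Any other lowering piece, in stage $k$, is followed by a piece $\tilde z$ that covers a fraction $\omega\in[0,1]$ of raising phase $k+1$. On $O_k$ we have $g^+\ge0$ and $g'\le g^++\omega u_k$. The last inequality follows from linearity if $P'$ is in that raising phase, and from (F1) with $\omega=1$ otherwise. Since $z\le0$, the contribution is at least $-\omega u_k\|z\|_1$. By (4), for large $\ell$,
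$$\omega u_k\|z\|_1\le\omega u_k|O_k|^{1/2}\|z\|\le\tfrac c2\|\tilde z\|\,\|z\|\le\tfrac c4\bigl(\|\tilde z\|^2+\|z\|^2\bigr). \tag{11}$$
Each piece is charged at most once. Hence $D(P,P')\ge c\Sigma/4$, and (10) gives (6).

*Step 4: the first sum in (9), when $i\le r+\ell-2$.* A piece that starts at $P$ contributes zero. So does every raising piece, because the gradient on $B_k$ is constant until raising phase $k$.

Any remaining lowering piece, in stage $k$, has $g^-=u_k$ on $O_k$. It is preceded by a piece $\tilde z$ that covers a fraction $\omega$ of raising phase $k$. We claim that $g\ge(1-\omega)u_k$ on $O_k$. If $P$ is in that raising phase, this follows from linearity and (F2). Otherwise $\omega=1$, and (F2) applies because $k-\ell\le r-2$. The contribution is again at least $-\omega u_k\|z\|_1$, and (11) holds with this $\tilde z$. Hence $D(P',P)\ge c\Sigma/4$, and (10) applies.

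*Step 5: $D(P',P)$ when $i\ge r+\ell-1$.* Put $h=t_{i-\ell}$, so that $\rho h\le t_r$. By (F3), $y'\le h$ on $B_k$ for $k<r$. On $B_k$ with $r<k<i$,
$$y'\ge\min(t_k,\rho h)\ge\rho ht_k/t_r .$$
Using (F1), $y'\ge0$, (3) and $\rho^{(2-\gamma)\ell}=o(1)$, we obtain
$$\langle g,y'\rangle\le\frac h{t_r}\Bigl(\Delta t_r\sum_{k<r}n_kt_k-\rho\sum_{k=r+1}^{r+\ell-2}E_k\Bigr)\le\frac h{t_r}(\chi-1+o(1))Z_r\le0 .$$
By (8),
$$D(P',P)=\varphi'+\bigl(\langle g,y\rangle-\varphi\bigr)-\langle g,y'\rangle\ge E_r,$$
and (7) gives the required inequality.

*Step 6: the opening phase.* Let $P$ be in the opening phase, and let $P_0=(y_0,g_0,\varphi_0)$ be the end of that phase. Let $P'$ be $P^*$ or a triple in some stage. Then
$$D(P',P)=D(P',P_0)+D(P_0,P)+\langle g_0-g,y'-y_0\rangle,$$
$$D(P,P')=D(P,P_0)+D(P_0,P')+\langle g_0-g',y-y_0\rangle .$$
The vectors $g-g_0$ and $y-y_0$ are non-negative and supported on $B_0$. On $B_0$ we have $y'\le1=y_0$ and $g'\le u_1=g_0$. Both inner products are therefore non-negative. Since $P_0$ belongs to both the opening phase and stage 1, the previous cases and the triangle inequality give (6). ∎

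### A.3 Two further tools

We use the following interpolation theorem.

**Lemma 5 (Taylor, Hendrickx and Glineur, 2017).** *Let a finite family of triples in a Euclidean space satisfy $D(P,P')\ge\|g-g'\|^2/(2C)$ for all pairs. Then some convex function with $C$-Lipschitz gradient has value $\varphi$ and gradient $g$ at $y$, for every triple in the family.*

Both lower bounds are constructed in error coordinates. The next lemma turns them into composite problems.

**Lemma 6.** *Let $\Phi$ be differentiable and strongly convex, and let $y^0\ge0$ have support $J$. Suppose that $\nabla_j\Phi(0)=0$ on $J$ and $\nabla_j\Phi(0)=\delta_j\in(0,\lambda]$ outside $J$. Put $y(x)_j=y_j^0-x_j$ on $J$, and $y(x)_j=x_j$ outside $J$. Define $f(x)=\Phi(y(x))-\lambda\sum_jx_j$ for the $\ell_1$ penalty, and $f(x)=\Phi(y(x))$ for the constraint.*

*Then $x^*=y^0$, the margins outside $J$ are $\delta_j$, and $F(x)=\Phi(y(x))$ for $x\ge0$. For $x\ge0$, let $G$ be the gradient of $\Phi(y(\cdot))$ at $x$. If $x_j>0$ or $G_j\le0$, then $\zeta_j(x)=G_j$. Otherwise $Q_j(x)\le\max(G_j-2\lambda,0)$.*

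*Proof.* For the $\ell_1$ penalty, $\nabla_jf+\partial\psi(x_j)$ equals $\{G_j\}$ if $x_j>0$, and $[G_j-2\lambda,G_j]$ if $x_j=0$. For the constraint, the interval is $(-\infty,G_j]$. At $x=y^0$, we have $G_j=0$ on $J$ and $G_j=\delta_j$ outside $J$. All claims follow. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** A step does not cross zero, so $\psi$ is linear along it, and the initial slope of $F$ is $-q_m$. The decrease is at least $q_md_m-L_jd_m^2/2$. We have $d_m\le q_m/L_j$, with equality for a full step. This gives the first two claims.

A step from $x_j=0$ is never truncated. Each truncated step removes a non-zero entry, and only a full step can create one. Since $x^0=0$, truncated steps never outnumber full steps. ∎

**Proof of Lemma 2.** The selection rule gives $Q_j(x^m)\le q_m$ on $W_m$, and $Q_j(x^m)\le q_m/\Delta$ for all $j$. Put $b_m=\|x^*\|_1/\Delta+\sum_{k<m}d_k$. As $x^m$ is supported on $W_m$, convexity gives
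$$a_m\le\langle\zeta(x^m),x^m-x^*\rangle\le q_mb_m .$$
By Lemma 1, $a_{m+1}\le a_me^{-d_m/(2b_m)}$. Also $b_{m+1}\le b_me^{d_m/b_m}$. Therefore $a_m^2b_m\le H$, and
$$q_m\ge a_m^3/H .$$
A full step thus satisfies $a_{m+1}\le a_m(1-a_m^5/(2LH^2))$. Unless it reaches the optimum, it raises $a_m^{-5}$ by at least $5/(2LH^2)$. At least half of the steps are full, which proves the rate.

Put $\beta(a)=\max(\sigma,a^3/H)^2/(2L)$. A full step with $q_m\ge\sigma$ lowers the gap by at least $\beta(a_m)$. Since $\beta$ is non-decreasing, $\int_{a_{m+1}}^{a_m}da/\beta(a)\ge1$. The number of such steps is at most
$$\int_0^\infty\frac{da}{\beta(a)}=\frac{12}5LH^{1/3}\sigma^{-5/3}.\qquad∎$$

**Proof of Lemma 3.** Put $h=x-x^*$. Then
$$a=D_f(x,x^*)+\sum_j\bigl[\psi(x_j)-\psi(x_j^*)+\nabla_jf(x^*)h_j\bigr].$$
Each bracket is non-negative, and is at least $\tau|x_j|$ for $j\notin S$. So $D_f(x,x^*)\le a$ and $\|h_{S^c}\|_1\le a/\tau$. Under A.3, we also have $\|h_S\|_1\le\sqrt{2sa/\mu}$, which proves the bound.

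Now assume A.2. Every vector $z$ is a convex combination of signed coordinate vectors of length $\|z\|_1$. Convexity and A.1 therefore give $D_f(x^*+z,x^*)\le\frac L2\|z\|_1^2$. Since $h_S/2$ is the midpoint of $h$ and $-h_{S^c}$,
$$\frac\mu8\|h_S\|^2\le\frac a2+\frac{La^2}{4\tau^2}.$$
Hence $\|h_S\|_1\le2\sqrt{sa/\mu}+\sqrt{2\kappa s}\,a/\tau$, as required.

For the last assertion, its hypotheses imply $|\nabla_jf(x)-\nabla_jf(x^*)|>\tau$. A gradient step on coordinate $j$ then lowers the non-negative function $D_f(\cdot,x^*)$ by more than $\tau^2/(2L)$. So $a\ge D_f(x,x^*)>\tau^2/(2L)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 1

Put $\sigma=\Delta\tau/(2\theta)$. Call a step *large* if $q_m\ge\sigma$, and *small* otherwise. Since $a_0\le q_0\|x^*\|_1$, Lemma 2 bounds the number of large full steps by
$$\tfrac{12}5\,2^{5/3}\Delta^{-2}\theta^{5/3}\frac{L\|x^*\|_1}{q_0}R^{5/3}\le8\Delta^{-2}\Gamma R^{5/3}.$$
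Under A.3 we used $\mu\|x^*\|^2\le\langle\zeta(0),-x^*\rangle\le q_0\|x^*\|_1$, which gives $\|x^*\|_1\le sq_0/\mu$.

At a small step, convexity and Lemma 3 give
$$a_m\le\frac{q_m}\Delta\|x^m-x^*\|_1\le\frac{a_m}2+\frac{2q_m}\Delta\sqrt{\frac{sa_m}\mu}.$$
Consequently,
$$a_m\le\frac{16sq_m^2}{\Delta^2\mu}\le\frac{4s\tau^2}\mu. \tag{12}$$
By Lemma 1, each small full step multiplies the gap by at most $1-\Delta^2/(32\kappa s)$. At least half of the steps are full, so the iteration bound follows.

A coordinate outside $S$ can join the working set only at a full step with $a_m>\tau^2/(2L)$, by Lemmas 1 and 3. By (12), at most $1+32\Delta^{-2}\kappa s\log(8\kappa s)$ small full steps have such a gap. Add the large full steps and the $s$ coordinates of $S$, and use $s+1\le\kappa s\log(8\kappa s)$. ∎

### C.2 Proof of Theorem 2

It suffices to treat $\gamma$ close to $\gamma(\Delta)$ and to prove $p\ge c_1sR^\gamma$ for a constant $c_1>0$. Passing to a smaller exponent then absorbs $c_1$ and preserves part 4.

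As $\gamma\uparrow\gamma(\Delta)$, we have $\chi\downarrow1/2$. So we may assume $1/2<\chi<1$ and choose $c$ to satisfy (1). Fix $\ell$ and $C_0$ from Lemma 4, and put $\mu=1/C_0$ and $M=C_0+1$. Take $w=s(1-\rho^{\gamma-1})$, so that $n_0=s$. Choose $s_0$ so that $w\ge\max(\ell,M/(1-c))$. This is possible because $C_0$ does not depend on $w$.

Put $\tau=T/R$, and let $N$ be the largest integer with $\rho^N\ge C_0\tau$. For large $R_0$ we have $N\ge1$, and
$$p\ge w\rho^{-\gamma N}\ge c_1sR^\gamma .$$

*The loss.* Let $V$ be the space of vectors that are constant on blocks, and let $\Pi$ be the orthogonal projection onto $V$. Keep $P^*$ and the finitely many triples at which every moving block $B_k$ has covered a multiple of $1/n_k$ of its displacement in the current phase.

Subtract $\frac\mu2\|y\|^2$ from their values and $\mu y$ from their gradients. By (6) and $\mu\le1/2$, the modified triples satisfy
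$$\tilde D(P,P')\ge\frac{\|g-g'\|^2+\frac12\|y-y'\|^2}{C_0}\ge\frac{\|\tilde g-\tilde g'\|^2}{2C_0}.$$
Apply Lemma 5 on $V$ and add the quadratic back. This gives a $\mu$-strongly convex function $\phi$ on $V$, with $M$-Lipschitz gradient, that interpolates the retained triples. Define
$$\Phi(y)=\phi(\Pi y)+\tfrac c2\|y-\Pi y\|^2 .$$
Then $\Phi$ is $\mu$-strongly convex and has an $M$-Lipschitz gradient. A unit coordinate vector in $B_k$ has a projection of squared norm $1/n_k$. So the smoothness constant along that coordinate is at most $M/n_k+c\le1$.

Apply Lemma 6 with $y^0=(1+T)\mathbf 1_{B_0}$. The largest initial score is $q_0=T$, because $T>t_1$. This gives parts 1 and 2.

*The trajectory.* We show by induction that the algorithm follows the phases, moving each coordinate of the moving set exactly once in each phase. Let $\xi$ be the signed displacement of the phase, which is $-T$, $t_r$ or $-u_r$. At its starting point $\bar y\in V$, the gradient equals $-\xi$ on the moving set.

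Suppose that some of these coordinates have each been moved by $\xi$, giving the point $y$. Then $\Pi y$ is a retained point of the phase. On the moving set,
$$\nabla_j\Phi(y)=-\xi+c(\Pi y-\bar y)_j+c(y-\Pi y)_j=-\xi+c(y-\bar y)_j .$$
This equals $-\xi$ for an unmoved coordinate and $-(1-c)\xi$ for a moved one. Outside the moving set, $\nabla\Phi(y)$ is the prescribed gradient. By Lemma 6, all scores are at most $|\nabla_j\Phi(y)|$, with equality for the unmoved coordinates of the moving set. The priorities compare as follows.

| Phase | Priority of an unmoved coordinate of the moving set | Upper bound on every other priority |
|---|---|---|
| Opening | $\Delta T$ | $\max\{(1-c)T,\ \Delta t_1\}$ |
| Raising $r$ | $\Delta t_r$ | $\max\{(1-c)t_r,\ u_r,\ \Delta t_{r+1}\}$ |
| Lowering $r$ | $u_r$ | $\max\{(1-c)t_r,\ u_{r+1},\ \Delta t_{r+1}\}$ |

By (1) and (2), the middle entry is strictly larger in each row. The algorithm therefore selects an unmoved coordinate of the moving set, and changes its entry of $y$ by $\xi$. The corresponding entry of $x$ is positive after the step, so there is no truncation. This completes the induction and proves part 3.

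At the end of stage $N$, we have $m\ge p\ge w\rho^{-\gamma N}$ and $a_m=E_N\ge w(w/m)^{2/\gamma-1}$. Since $a_0\le Cw$ and $w/s$ is constant, part 4 follows. ∎

### C.3 Proof of Theorem 3

The notation in this proof is local. Choose an integer $\nu\ge2$ with $\nu>(401\nu)^\gamma$, and put
$$\varepsilon=\frac1{400\nu},\quad \alpha=\frac\varepsilon{2048},\quad \Lambda=1+\nu\varepsilon^2+\alpha,\quad Y_r=\Bigl(\frac\varepsilon{\Lambda+\varepsilon/8}\Bigr)^r,\quad \delta_r=\frac{\varepsilon Y_r}8 .$$
Take a complete $\nu$-ary tree of depth $N$ with root $o$. Each node $i$, of depth $r(i)$, carries two variables $u_i$ and $v_i$. There is one further variable $z$. Give each leaf $\nu$ dummy children whose variables are fixed at zero. Put
$$e_o=u_o-2v_o,\qquad e_i=u_i-2v_i-\varepsilon u_{\mathrm{parent}(i)}\quad(i\ne o),$$
$$\Phi=\frac12\sum_ie_i^2+\frac\alpha2\sum_i(u_i^2+v_i^2)+\frac\alpha2\Bigl(e_o-\frac z2\Bigr)^2+\sum_i\delta_{r(i)}(u_i+v_i).$$
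The first sum includes the dummies. Their only purpose is to make the curvature in $u_i$ equal to $\Lambda$ at every node other than the root.

The Hessian is at most $13I$ by the Cauchy–Schwarz inequality. It is at least $(\alpha/41)I$ because $z^2\le40(u_o^2+v_o^2)+8(e_o-z/2)^2$.

Apply Lemma 6 with $\lambda=4$. Take the initial error to be $z^0=2(\Lambda+\alpha+\delta_0)/\alpha$ in the variable $z$, and zero elsewhere. The resulting loss is a positive definite quadratic, so the problem is a Lasso up to an additive constant. Its solution is one-sparse, and $\tau=\delta_N$.

Every partial derivative of $\Phi$ met below has absolute value less than $2\lambda$. By Lemma 6, the algorithm therefore performs exact coordinate minimization of $\Phi$ subject to $u,v\ge0$. In particular, a variable at zero with a positive derivative has score zero.

*The first two steps.* Initially $u_o$ has score $q_0=\Lambda+\alpha$, and $z$ has the smaller score $(\Lambda+\alpha+\delta_0)/2$. All other scores vanish. The first step sets $u_o=1$.

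Now $z$ has score at least $1/2$. The derivative in $v_o$ is $2(\Lambda-1)+3\delta_0>0$, and all remaining scores are at most $\varepsilon$. So the second step sets $z=2$.

*Derivative estimates.* Consider the box given by $0\le u_i,v_i\le Y_{r(i)}$ and $|z|\le4$. On this box, a node $i$ of depth $r$ satisfies
$$|\partial_{u_i}\Phi-e_i-\delta_r|\le\delta_r/8,\qquad|\partial_{v_i}\Phi+2e_i-\delta_r|\le\delta_r/8. \tag{13}$$
Indeed, each child has $|e|\le3\varepsilon Y_r$, so the children contribute at most $3\nu\varepsilon^2Y_r=0.06\,\delta_r$. The terms containing $\alpha$ contribute at most $9\alpha Y_r<0.04\,\delta_r$.

*Invariants.* Call a node *loaded* once its $u$-variable has been selected. We claim that the following hold from the second step on.

* **(I1)** The iterate lies in the box.
* **(I2)** An unloaded node has $u_i=v_i=0$, and its children are unloaded.
* **(I3)** A loaded node of depth $r$ has $e_i\ge-\frac98\delta_r$.
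* **(I4)** A loaded node of depth $r<N$ with an unloaded child has $u_i=Y_r$.

They hold after the second step. We check each possible next step, writing $r$ for the depth of the node involved.

*A step on $z$.* This sets $z=2e_o\in[-4,2]$ and changes no $e_i$.

*A step at an unloaded node $i$.* Here $e_i\le0$, so $v_i$ has a positive derivative and score zero. Also $\partial_{u_i}\Phi=\delta_r-\varepsilon u_{\mathrm{parent}(i)}$. If $u_i$ is selected, its parent is therefore loaded, and has value $Y_{r-1}$ by (I4). The step sets $u_i=(\varepsilon Y_{r-1}-\delta_r)/\Lambda=Y_r$. The derivative then vanishes, and (13) gives (I3).

*A step on $v_i$ at a loaded node.* A decrease raises $e_i$. An increase stops below $Y_r$, because the derivative at $v_i=Y_r$ is positive by (13). It stops where the derivative vanishes, and there $e_i>0$.

*An increase of $u_i$ at a loaded node.* This cannot occur. By (I3) and (13), its score would be at most $\delta_r/4$, and we would have $e_i<0$. Then $i$ or its parent has a non-zero variable. Let $k$ be the node nearest the root, on the path to $i$, that has a non-zero variable. We have $e_k=u_k-2v_k$, so (13) gives
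$$u_k\,\partial_{u_k}\Phi+v_k\,\partial_{v_k}\Phi\ge e_k^2+\tfrac78\delta_{r(k)}(u_k+v_k).$$
One of the positive variables at $k$ has score at least $\frac78\delta_{r(k)}>\delta_r/4$. This contradicts the greedy rule.

*A decrease of $u_i$.* Afterwards its derivative is non-negative, so (13) gives (I3) at $i$. The residuals of the children only increase. Suppose that $r<N$ and $i$ had an unloaded child. That child would have score $\varepsilon Y_r-\delta_{r+1}\ge7\delta_r$. The selection of $u_i$ would force $e_i>5\delta_r$ before the step, and hence
$$-\partial_{v_i}\Phi\ge2e_i-\tfrac98\delta_r>e_i+\tfrac98\delta_r\ge\partial_{u_i}\Phi .$$
This again contradicts the greedy rule, so (I4) is preserved.

*Counting.* By Lemma 2 and strong convexity, the iterates converge to the solution, where every $u_i$ vanishes. So every loaded variable eventually leaves its value $Y_r$. By (I4) and induction on the depth, every node is loaded. Therefore $|W|>p/2\ge\nu^N$.

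Finally, $R=q_0/\delta_N$ tends to infinity with $N$ and is at most $6400\nu(401\nu)^N$. By the choice of $\nu$, we have $\nu^N\ge R^\gamma$ for large $N$. ∎

### C.4 Proof of Theorem 4

The vector $x^m-x^*$ is supported on $U_m=W_m\cup\operatorname{supp}(x^*)$. Strong convexity gives
$$a_m\le\langle\zeta(x^m),x^m-x^*\rangle-\frac\mu2\|x^m-x^*\|^2\le\frac1{2\mu}\sum_{j\in U_m}Q_j(x^m)^2. \tag{14}$$
At a step that enlarges the working set, the scores are at most $\Delta_mq_m$ on $W_m$ and at most $q_m$ elsewhere. Since $|W_m|\Delta_m^2\le k$, (14) gives $2\mu a_m\le(k+s_*)q_m^2$. Such a step is full, so Lemma 1 yields
$$a_m\le a_0\exp\Bigl(-\frac{|W_m|}{\kappa(k+s_*)}\Bigr)\qquad\text{for all }m. \tag{15}$$
By (14), $a_0\le s_*q_0^2/(2\mu)$. Lemma 3 and (15) show that a coordinate outside $S$ can enter only while $|W_m|<\kappa(k+s_*)\log(\kappa s_*R^2)$. This proves the bound on $|W|$.

At an arbitrary step, (14) gives $2\mu a_m\le(|W_m|+s_*\Delta_m^{-2})q_m^2$. While $a_m>\epsilon a_0$, (15) bounds the bracket by
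$$A=s_*+\kappa k^{-1}(k+s_*)^2\log(1/\epsilon).$$
Each full step in this period multiplies the gap by at most $1-1/(\kappa A)$. At least half of the steps are full, so $2\lceil\kappa A\log(1/\epsilon)\rceil$ steps suffice. ∎
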